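\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[round]{natbib}
\usepackage{hyperref}
\usepackage{cleveref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\MSE}{\operatorname{MSE}}
\newcommand{\Var}{\operatorname{Var}}

\title{Optimal Rates for Networked Information Aggregation\\ with Strategic Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the networked learning model of \citet{krr}, each agent sees some of the
features and forwards one prediction. \citet{rates} proved that the excess error
at depth $D$ is $\Theta(M^2/D)$ on a path where any $M$ consecutive agents see all
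features. Their agents always forward the best prediction available. But a deep
path consults the same data owners many times, and an owner who is paid for
her improvements may profit from holding information back or misleading her
successors.

We determine the rate when the owners are strategic. Suppose they discount
payments by $\beta$ per step and return after at least $R$ steps, and put
$\theta=1-\beta^R$. In \emph{every} Nash equilibrium, the average excess error at
depths $D$ to $2D$ is $O(M^2/(\theta D))$. A subgame-perfect equilibrium on a
four-dimensional Gaussian instance matches this bound. Thus incentives never stop
aggregation, and in the worst case they shrink the depth from $D$ to $\theta D$.

The same argument applies to Bayesian traders in a prediction market with the
quadratic scoring rule. \citet{ostrovsky} proved that the price of a separable
security converges to its value in every equilibrium, without a rate. We show
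that the squared error after $D$ trades is $O(M/(\theta D))$, uniformly over
priors and equilibria. With two traders we match this bound by a perfect Bayesian
equilibrium, in a market that myopic traders would resolve in two trades.
\end{abstract}

\section{Introduction}

A common reason to build a prediction system from many agents is that the data
belongs to different parties who will not pool it. Each party refines the current
prediction with its own features and hands the result on. Such parties expect to
be paid, and the natural payment is the amount by which they reduced the error.
This is the market scoring rule of \citet{hanson}. A party that acts once earns the
most by predicting as well as it can. A party that will be consulted again faces
a different problem, because a good prediction today shows its competitors how to
collect the gains that remain. Does the network still learn, and how much extra
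depth does it need?

\citet{krr} introduced the model without incentives. Every agent fits a
least-squares predictor to its own features and its parents' predictions, and the
benchmark is the best linear predictor on all features. A path is $M$-covered if
each feature is seen within any $M$ consecutive agents. They bounded the excess
error at depth $D$ by $O(M/\sqrt D)$, and \citet{rates} showed that the true rate is
$\Theta(\min\{1,M^2/D\})$. The lower bounds in both papers say that each feature has
to be consulted many times. Repeated participation is therefore built into the
model whenever a feature has few owners.

Both upper bounds use two properties of least squares: the error never increases
along the path, and each residual is orthogonal to the features just seen. A
strategic agent need not respect either one. For strategic traders the general
guarantee is the theorem of \citet{ostrovsky}, which concerns the limit of
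infinitely many trades and gives no bound at a finite depth.

\subsection{Our Contributions}

We find the worst-case equilibrium rate in both settings. Throughout, payments are
discounted by $\beta\in(0,1)$ per step, two turns of one owner are at least $R$ steps
apart, and
\[
  \theta=1-\beta^R .
\]
If nobody returns, then $R=\infty$ and $\theta=1$, and we are back in the earlier
model. We write $E_t$ for the expected excess error at depth $t$.
\Cref{tab:summary} compares the bounds.

\begin{table}[t]
\centering
\small
\caption{Excess error at depth $D$, for large $D$. Upper bounds hold in every Nash
equilibrium, and lower bounds in some equilibrium. The first upper bound of this
work is averaged over depths $D$ to $2D$.}
\label{tab:summary}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|l|c|c}
\textbf{Setting} & \textbf{Result} & \textbf{Previous bound} & \textbf{This work}\\
\hline
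Path & Upper bound & $O(M^2/D)$ for $\theta=1$ & $O(M^2/(\theta D))$\\
\citep{rates} & Lower bound & $\Omega(M^2/D)$ for $\theta=1$ & $\Omega(M^2/(\theta D))$\\
 & Fixed distribution & $e^{-\Omega(D)}$ for $\theta=1$ & $\theta^{-1}e^{-\Omega(\theta D)}$\\
\hline
Market & Upper bound & tends to $0$ & $O(M/(\theta D))$\\
\citep{ostrovsky} & Lower bound & -- & $\Omega(1/(\theta D))$ for $M=2$
\end{tabular}
\end{table}

\subsubsection{Paths of Linear Agents}

An owner may forward any linear combination of her agent's inputs, and she may
randomize. On the distribution we assume only what \citet{krr} do.

\begin{restatable}[Equilibrium upper bound]{theorem}{pathUpper}
\label{thm:upper}
Suppose the global predictor $f^\star=\sum_kw_k^\star x_k$ satisfies
$\sum_k|w^\star_k|\,\|x_k\|_2\le K$. In every Nash equilibrium on an $M$-covered
path, and for every $D\ge1$,
\[
  \frac1D\sum_{t=D+1}^{2D}E_t\le\frac{5K^2M^2}{\theta D}
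  \qquad\text{and}\qquad
  E_{2D}\le\frac{4K^2M^2}{\theta^2D}.
\]
The same bounds hold for logit-passing agents paid by cross-entropy.
\end{restatable}

\begin{proof}[Proof Sketch]
Call the gap between an agent's error and its least-squares error its
\emph{sacrifice}. An owner accepts a sacrifice only if her later turns repay it
with interest. All payments come out of the current error, so that error bounds
the interest on all future sacrifices. This limits their sum to $1/\theta$ times the
current least-squares error. On the other hand, coverage forces the prediction to
keep moving while the error is large. The two facts give an inequality between
the error and its own tail sum, which we solve.
\end{proof}

The error need not be monotone, which is why the first bound is an average. In
particular, the best of the first $2D$ agents meets it. The next theorem shows
that even for this best agent the bound cannot be improved.

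\begin{restatable}[Equilibrium lower bound]{theorem}{pathLower}
\label{thm:lower}
Let $M\ge8$, $R\ge32$, $\theta\le1/30$ and $D\ge1$. There is an $M$-covered Gaussian
instance with $K\le\sqrt2$ and with $R$ owners moving in cyclic order that has a
subgame-perfect equilibrium in which
\[
  E_t\ge\frac1{2000}\min\Bigl\{1,\frac{M^2}{\theta D+R}\Bigr\}
  \qquad(1\le t\le D).
\]
\end{restatable}

\begin{proof}[Proof Sketch]
We use a complex version of the rotating features of \citet{rates}. The inputs of
each agent span a hyperplane in $\R^4$, and its prediction selects the hyperplane of
the next agent. In equilibrium, each owner gives up almost all of the gain
available to her, so the error falls at only a $\Theta(\theta)$ fraction of the
least-squares speed. An owner who takes more is handed, at her next turn, a
prediction she cannot improve. We show that every owner is willing to carry out
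this punishment after every history.
\end{proof}

The term $R$ is harmless once $D\ge R/\theta$. When $\theta>1/30$, the factor
$1/\theta$ is a constant and the lower bound of \citet{rates} applies
(\Cref{sec:equilibrium}). So for $M\ge32$ owners who take turns, with planning
horizon $H=1/(1-\beta)$, the worst-case equilibrium rate is
\[
  \Theta\Bigl(\min\Bigl\{1,\frac{M(M+H)}{D}\Bigr\}\Bigr).
\]
Incentives cost only a constant factor when the horizon is at most one pass, and
beyond that the required depth grows linearly with it. \Cref{thm:upper} also shows
how much competition removes the loss: it suffices to rotate among $R\ge H$ owners.

For a fixed distribution, the geometric convergence found by \citet{rates}
survives, slowed by the same factor.

\begin{restatable}[Fixed distribution]{theorem}{pathFixed}
\label{thm:fixed}
Every distribution has a constant $\Gamma\ge1$ such that, in every Nash equilibrium
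on an $M$-covered path,
\[
  E_D\le\frac{6\Gamma^2ME_0}{\theta}
  \Bigl(1-\frac{\theta}{4\Gamma^2M}\Bigr)^{\lfloor(D-1)/M\rfloor}.
\]
\end{restatable}

\subsubsection{Prediction Markets}

We next drop linearity. In the market of \citet{ostrovsky}, $M$ Bayesian traders
hold private signals about a label $Y$ and take turns posting public prices, so
$R=M$. He proved that the price converges to $Y$ for every prior and every
equilibrium exactly when $Y$ is \emph{separable} (\Cref{def:separable}). Sums of
functions of the individual signals are separable. We show that separability alone
forces a rate.

\begin{restatable}[Market upper bound]{theorem}{marketUpper}
\label{thm:market-upper}
For every separable label there is a constant $K$, depending only on the label and
the signal maps, such that for every prior, every $\beta<1$ and every Nash
equilibrium,
\[
  E_D\le\frac{8K^2M}{\theta D}\qquad(D\ge1).
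\]
If $Y=\sum_iv_i(x_i)$, one can take $K=\sum_i\max|v_i|$.
\end{restatable}

Here the bound holds for each single price. For additive labels it does not depend
on the number of states.

\begin{restatable}[Market lower bound]{theorem}{marketLower}
\label{thm:market-lower}
For every $\beta\in[1/2,1)$ and $D\ge1$ there is a two-trader market with
$Y=v_1(x_1)+v_2(x_2)$ and $|v_i|\le2$ that has a perfect Bayesian equilibrium in
which
\[
  E_t\ge\frac1{1200}\min\Bigl\{1,\frac1{\theta D}\Bigr\}\qquad(1\le t\le D).
\]
Traders who always post their conditional expectations have $E_2=0$ in this market.
\end{restatable}

\begin{proof}[Proof Sketch]
The signals nearly cancel. The first trader to reveal hers earns about
$\varepsilon^2$, and the other then earns order $\varepsilon$. Each is therefore
willing to wait if the other reveals with probability of order $\theta\varepsilon$ per
turn, and the error stays at order $\varepsilon$ for $1/(\theta\varepsilon)$ steps. The
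obstacle is that a false revelation would be very profitable. We rule it out by
including in each signal the means to check the opponent's prices.
\end{proof}

Our lower bounds concern the worst equilibrium. We do not claim that all
equilibria are slow, nor that the factor $M$ in \Cref{thm:market-upper} or the
second bound in \Cref{thm:upper} is tight.

\subsection{Additional Related Work}

The logit-passing model is due to \citet{classification}. \citet{pal} sharpened the
analysis of the cyclic instance of \citet{krr} for a range of losses. Later work
designs networks for exact aggregation \citep{networks} and studies sample and
communication costs \citep{samples}. The agents in this line follow a prescribed
learning rule.

\paragraph{Strategic traders.}
Discounted scoring rules were proposed by \citet{dimitrov}; see also \citet{gaming}.
They obtain exponential convergence for two traders with independent signals under
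the logarithmic rule, assuming a bound on how complementary the signals can
become. \Cref{thm:market-upper} allows any prior and any number of traders. Our
upper bounds use a single deviation, which is to take the myopic gain and then
stop trading. That deviation also drives the proof of \citet{ostrovsky}, and the
duality step in \Cref{lem:separable} is his dual description of separability. Our
addition is the accounting in \Cref{lem:budget}, which turns the deviation into an
optimal rate. That complementary signals cause delay is known for finite-horizon
markets \citep{substitutes} and for markets with noise traders \citep{foster}.

\paragraph{Agreement and social learning.}
\citet{aaronson} bounds the time that truthful Bayesians need to agree, and
\citet{collina} give rates of aggregation for cooperating learners under a
weak-learning condition. \citet{mossel} and \citet{huang} study forward-looking
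agents in networks who are rewarded for their own accuracy. Our agents compete for
one pool of payments.

\paragraph{Equilibrium constructions.}
\Cref{thm:lower} uses the simple penal codes of \citet{abreu}, where each deviation
restarts a punishment of the deviator. The work lies in building punishments when
the feasible predictions depend on the history. The keys in
\Cref{thm:market-lower} follow the idea of one-time signatures \citep{lamport}.

\section{Preliminaries}
\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$, $\langle U,W\rangle=\E[UW]$ and $\|U\|_2^2=\E[U^2]$.

\subsection{The Path Game}

The features $x_1,\dots,x_d$ and the label $Y$ have finite second moments. Let
$\MSE(f)=\|Y-f\|_2^2$, and let $f^\star$ be the projection of $Y$ onto the span of the
features. A predictor $f$ in this span has excess error
$\MSE(f)-\MSE(f^\star)=\|f^\star-f\|_2^2$.

Agents form an infinite path $A_1\to A_2\to\cdots$. Agent $A_t$ sees the features
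indexed by $S_t\subseteq[d]$, whose span is $V_t$. The path is \emph{$M$-covered} if
$S_t\cup\dots\cup S_{t+M-1}=[d]$ for all $t$. Put $f_0=0$. At step $t$, the owner
$o(t)$ of $A_t$ observes the earlier predictors and chooses
\[
  f_t\in W_t:=V_t+\operatorname{span}\{f_{t-1}\},
\]
possibly at random. She is paid $\MSE(f_{t-1})-\MSE(f_t)$, which may be negative. Let
$E_t$ be the expected excess error of $f_t$, so that the expected payment is
$\pi_t=E_{t-1}-E_t$. The payoff of owner $i$ is $\sum_{t:o(t)=i}\beta^t\pi_t$.

A \emph{Nash equilibrium} is a strategy profile at which
$\sum_t\beta^t|\pi_t|<\infty$ and no owner gains by changing her strategy. The first
condition is equivalent to $\sum_t\beta^tE_t<\infty$. A deviation is valued by the
upper limit of its partial sums. An equilibrium is \emph{subgame perfect} if it
remains one after every history.

\subsection{The Market Game}

There is a finite state space $\Omega$ with a common prior, a label
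$Y:\Omega\to\R$, and $M\ge2$ traders. Trader $i$ observes a signal $x_i(\omega)$.
Starting from a constant price $f_0$, the traders move in cyclic order. The mover
$o(t)$ posts a price $f_t\in[\min Y,\max Y]$, drawn from a distribution that depends
on her signal and all earlier prices. She is paid $(Y-f_{t-1})^2-(Y-f_t)^2$,
discounted by $\beta^t$. Here $E_t=\E[(Y-f_t)^2]$, $\pi_t=E_{t-1}-E_t$ and $R=M$.

In a \emph{perfect Bayesian equilibrium}, each trader holds a belief at every
history. The belief is compatible with her signal and is updated by Bayes' rule
whenever it gives the observed move positive probability. Her strategy is optimal
under this belief at every history.

\begin{definition}[\citealp{ostrovsky}]
\label{def:separable}
The label is \emph{separable} if the following holds for every distribution $\nu$
on $\Omega$ and every $v\in\R$: if $\E_\nu[Y\mid x_i]=v$ almost surely for all $i$, then
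$Y=v$ almost surely under $\nu$.
\end{definition}

\subsection{Facts Used Later}

Let $h_t$ be the \emph{myopic} prediction at step $t$. On a path it is the projection
of $Y$ onto $W_t$. In a market it is $\E[Y\mid x_{o(t)},f_1,\dots,f_{t-1}]$. Let
$\ell_t$ be its expected excess error, measured as $E_t$ is. Define the
\emph{available gain} and the \emph{sacrifice} by
\[
  g_t=\E[(f_{t-1}-h_t)^2],\qquad b_t=\E[(f_t-h_t)^2],
\]
where the expectations include any randomization. In both games $Y-h_t$ is
orthogonal to $f_{t-1}$, $f_t$ and $h_t$. Hence
\begin{equation}
\label{eq:pythagoras}
  E_{t-1}=\ell_t+g_t,\qquad E_t=\ell_t+b_t,\qquad \pi_t=g_t-b_t .
\end{equation}
The value of the play to the mover at step $t$ is
\[
  u_t=\sum_{s\ge t:\ o(s)=o(t)}\beta^{s-t}\pi_s .
\]

\begin{lemma}
\label{lem:tail}
Let $a_t\ge0$ and $T_t=\sum_{s\ge t}a_s^2$. If $T_t\le ca_t$ for all $t\ge1$, then
$T_t\le c^2/t$.
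\end{lemma}

\begin{proof}
Squaring gives $T_t^2\le c^2(T_t-T_{t+1})$. So $T_1\le c^2$, and whenever $T_{t+1}>0$
we have $1/T_{t+1}-1/T_t\ge(T_t-T_{t+1})/T_t^2\ge1/c^2$.
\end{proof}

\section{The Equilibrium Upper Bound}
\label{sec:upper}

The first lemma replaces monotonicity of the error. It holds in both games, and it
is the only place where the upper bounds use equilibrium.

\begin{lemma}[The current error bounds all future sacrifices]
\label{lem:budget}
In every Nash equilibrium and for every $t\ge1$,
\[
  \sum_{s\ge t}b_s\le\frac{1-\theta}{\theta}\,\ell_t,
  \qquad
  \sum_{s>t}g_s\le\frac{\ell_t}{\theta}.
\]
If $R\ge2$, then also $b_t\le\ell_{t+1}$.
\end{lemma}

\begin{proof}
The mover at step $s$ can follow her strategy before $s$, choose $h_s$, and repeat the
incoming prediction at all her later turns. This leaves her earlier payments
unchanged, earns $g_s$ at step $s$, and earns zero afterwards however the others
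react. Hence
\begin{equation}
\label{eq:deviation}
  u_s\ge g_s\ge0 .
\end{equation}
Let $s'$ be her next turn, and put $u_{s'}=0$ if there is none. Since
$u_s=g_s-b_s+\beta^{s'-s}u_{s'}$,
\begin{equation}
\label{eq:repay}
  b_s\le\beta^{s'-s}u_{s'}\le(1-\theta)u_{s'} .
\end{equation}

To bound the sum of the $u_{s'}$, define
\[
  U_k=\sum_{s>k}\beta^{s-k-1}\pi_s,
  \qquad
  F_k=(1-\beta)\sum_{s\ge k}\beta^{s-k}E_s\ge0 .
\]
Summation by parts gives $U_k=E_k-F_{k+1}$, and therefore $F_k-F_{k+1}=(1-\beta)U_k$.
Grouping the payments by owner gives
\begin{equation}
\label{eq:group}
  U_k=\sum_n\beta^{n-k-1}u_n,
\end{equation}
where $n$ ranges over the owners' first turns after $k$. All terms are nonnegative by
\eqref{eq:deviation}. In particular $U_{t-1}\ge u_t\ge g_t$, so
\[
  (1-\beta)\sum_{k\ge t}U_k\le F_t=E_{t-1}-U_{t-1}\le\ell_t .
\]
For $s\ge t$, the value $u_{s'}$ occurs in \eqref{eq:group} for $s\le k<s'$. Its total
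weight on the left is $1-\beta^{s'-s}\ge\theta$. Thus
$\theta\sum_{s\ge t}u_{s'}\le\ell_t$, and \eqref{eq:repay} gives the first claim.

By \eqref{eq:pythagoras}, $g_{s+1}=\ell_s-\ell_{s+1}+b_s$. Summing over $s\ge t$ gives
the second claim. If $R\ge2$, the steps $t+1$ and $t'$ have different owners, so
\eqref{eq:deviation}--\eqref{eq:group} give
$g_{t+1}+b_t\le U_t\le E_t=g_{t+1}+\ell_{t+1}$.
\end{proof}

For the rest of this section we work on a path. Put $B_t=\sum_{s\ge t}(b_s+g_{s+1})$.
By \Cref{lem:budget},
\begin{equation}
\label{eq:B}
  B_t\le2\ell_t/\theta .
\end{equation}
The next lemma is the block argument of \citet{krr}, applied to the myopic
predictions, which the agents may never send. Fix $\Gamma\ge1$ such that every $r$ in
the feature span can be written as $\sum_kc_kx_k$ with
$\sum_k|c_k|\,\|x_k\|_2\le\Gamma\|r\|_2$. It exists because the span has finite
dimension.

\begin{lemma}
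\label{lem:block}
On an $M$-covered path, $\ell_t^2\le2K^2M(B_t-B_{t+M})$ and
$\ell_t\le2\Gamma^2M(B_t-B_{t+M})$.
\end{lemma}

\begin{proof}
Fix a realization of the play. Put $r=f^\star-h_t$ and
\[
  \Delta=\sum_{s=t}^{t+M-1}\bigl(\|h_s-f_s\|_2+\|f_s-h_{s+1}\|_2\bigr).
\]
Each feature $x_k$ is seen at some step $j\in[t,t+M-1]$, and $f^\star-h_j$ is then
orthogonal to $x_k$. So
\[
  |\langle r,x_k\rangle|=|\langle h_j-h_t,x_k\rangle|\le\Delta\|x_k\|_2 .
\]
Since $r$ is orthogonal to $h_t$, we get $\|r\|_2^2=\langle r,f^\star\rangle\le K\Delta$.
Expanding $r$ itself in the features gives $\|r\|_2\le\Gamma\Delta$. Now take
expectations over the play, and use that $\E[\Delta^2]\le2M(B_t-B_{t+M})$ by
Cauchy--Schwarz.
\end{proof}

\pathUpper*

\begin{proof}
Summing the first bound of \Cref{lem:block} and applying \eqref{eq:B},
\[
  \sum_{s\ge t}\ell_s^2\le2K^2M^2B_t\le c\,\ell_t,
  \qquad c=\frac{4K^2M^2}{\theta}.
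\]
\Cref{lem:tail} gives $\sum_{s>D}\ell_s^2\le c^2/D$. By Cauchy--Schwarz, the average of
$\ell_t$ over $D<t\le2D$ is at most $c/D$. By \Cref{lem:budget}, the average of $b_t$
is at most $\ell_1/(\theta D)$, and $\ell_1\le\|f^\star\|_2^2\le K^2$. Since
$E_t=\ell_t+b_t$, the first bound follows. For the second, choose $t\le2D$ with
$\ell_t\le c/D$. Then $E_{2D}\le\ell_t+\sum_{s\ge t}b_s\le\ell_t/\theta$.

For classification, $Y\in\{0,1\}$, the $f_t$ are logits, and $\MSE$ is replaced by
$\cL(f)=\E[\log(1+e^f)-Yf]$. Let $f^\star$ and $h_t$ minimize $\cL$ over the feature span
and over $W_t$. As in earlier work, we assume these minima are attained. Define $g_t$
and $b_t$ by \eqref{eq:pythagoras}. \Cref{lem:budget} is unchanged. With $\sigma$ the
sigmoid, \citet[Lemmas 3.1 and 3.3--3.5]{classification} show that $\sigma(h_t)-Y$ is
orthogonal to $W_t$, and that
\[
  \cL(f)-\cL(h_t)\ge2\|\sigma(f)-\sigma(h_t)\|_2^2\quad(f\in W_t),
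  \qquad
  \cL(h_t)-\cL(f^\star)\le|\langle Y-\sigma(h_t),f^\star\rangle| .
\]
The first bound of \Cref{lem:block} follows as before, with $r=Y-\sigma(h_t)$ and
with $\sigma$ applied to each predictor in $\Delta$. Finally,
$\ell_1\le\cL(0)-\cL(f^\star)\le\|f^\star\|_2^2/8$ because $\sigma'\le1/4$. The rest of
the proof is the same.
\end{proof}

\pathFixed*

\begin{proof}
By \eqref{eq:B} and the second bound of \Cref{lem:block},
$B_{t+M}\le(1-\theta/(4\Gamma^2M))B_t$. The sequence $B_t$ is non-increasing,
$B_1\le2E_0/\theta$, and $E_D=\ell_D+b_D\le3\Gamma^2MB_D$.
\end{proof}

\section{The Subgame-Perfect Lower Bound}
\label{sec:lower}

We first describe the instance and the moves available in it. We then define a slow
play, construct a punishment from every history, and combine the two into an
equilibrium.

\subsection{The Path}

Fix $M\ge8$, $R\ge32$, $\theta\le1/30$ and $D$. Put
\[
  \rho^2=\min\Bigl\{\frac1{64},\frac{M^2}{800(\theta D+R)}\Bigr\},
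  \qquad \zeta=e^{2\pi\ii/M}.
\]
Take four independent standard Gaussians, and identify their linear combinations
with $\R^4=\CC^2$. The inner product is the real part of the Hermitian product. Agent
$A_t$ sees the two features $(\rho,\zeta^t)$ and $\ii(\rho,\zeta^t)$, so $V_t$ is the
complex line through $(\rho,\zeta^t)$ and $V_t\oplus V_{t+1}=\CC^2$. The label is
\[
  Y=(\rho,0)=\frac1M\sum_{j=1}^M(\rho,\zeta^j).
\]
The path is $M$-covered, $f^\star=Y$, and we may take $K=\sqrt{1+\rho^2}$. The $R$ owners
move in cyclic order.

The orthogonal complement of $V_t$ is the complex line through the unit vector
$m_t=(1,-\rho\zeta^t)/\sqrt{1+\rho^2}$. Hence $W_t$ is either $V_t$ or one of the real
hyperplanes
\[
  P_t(\alpha)=(e^{-\ii\alpha}m_t)^\perp,\qquad|\alpha|\le\pi/2 .
\]
With $a=\rho/\sqrt{1+\rho^2}$, the distance from $Y$ to $V_t$ is $a$, and its distance
to $P_t(\alpha)$ is $a\cos\alpha$. Define
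\[
  \chi=\|m_{t+1}-m_t\|_2=\frac{2\rho\sin(\pi/M)}{\sqrt{1+\rho^2}},
  \qquad \eta=10\theta\chi^2 .
\]
Since $\chi\le\frac14\sin(\pi/M)$ and $\chi^2\le4\pi^2\rho^2/M^2$, our choices give
\begin{equation}
\label{eq:parameters}
  \chi<\tfrac1{10},\qquad \eta\le\chi^2/3,\qquad R\eta\le\theta,\qquad D\eta\le\tfrac12 .
\end{equation}

When we pass from $P_t(\alpha)$ to $P_{t+1}(\alpha')$, we write $\varphi$ for the angle
between the normals $n=e^{-\ii\alpha}m_t$ and $n'=e^{-\ii\alpha'}m_{t+1}$. The Hermitian
product of $m_{t+1}$ and $m_t$ is $(1+\rho^2\zeta)/(1+\rho^2)$, whose squared modulus is
$1-\chi^2/(1+\rho^2)$. This and the triangle inequality give
\begin{equation}
\label{eq:angle}
  \sin^2\varphi\ge\tfrac{64}{65}\chi^2,
  \qquad
  2\sin(\varphi/2)=\|n-n'\|_2\le\chi+|\alpha-\alpha'| .
\end{equation}

\begin{lemma}[Choosing the next hyperplane]
\label{lem:handover}
Let $W_t=P_t(\alpha)$. For every $\alpha'$ and every
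\[
  b>b_{\min}:=\frac{a^2(\cos\alpha'-\cos\alpha\cos\varphi)^2}{\sin^2\varphi},
\]
some $f_t\in W_t$ has $b_t=b$ and $W_{t+1}=P_{t+1}(\alpha')$.
\end{lemma}

\begin{proof}
The two hyperplanes meet in a two-dimensional subspace. Its orthogonal complement
has the orthonormal basis $n$ and $(n'-n\cos\varphi)/\sin\varphi$, so its squared
distance from $Y$ is $\ell_t+b_{\min}$. Its points with error $\ell_t+b$ form a circle of
positive radius. Since $V_t+V_{t+1}=\CC^2$, the space $W_t\cap V_{t+1}$ is only a line.
Any point of the circle off this line is a suitable $f_t$.
\end{proof}

\begin{lemma}[One myopic step]
\label{lem:myopic}
If $f_t=h_t$, then $W_{t+1}$ is a hyperplane. If $W_t$ is also a hyperplane, then
$\ell_{t+1}\le(1-\frac{64}{65}\chi^2)\ell_t$.
\end{lemma}

\begin{proof}
Suppose $h_t\in V_{t+1}$. Then its error is at least $a^2$, so it equals the projection
of $Y$ onto $V_t\subseteq W_t$. That projection is nonzero, which contradicts
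$V_t\cap V_{t+1}=\{0\}$. For the second claim, $h_t=Y-\langle Y,n\rangle n$ is orthogonal
to $n'$, so $\langle Y,n'\rangle=\langle Y,n\rangle\cos\varphi$. Square this and use
\eqref{eq:angle}.
\end{proof}

\subsection{Slow Play}

For a deterministic play, let $C_s=\sum_{k\ge1}\beta^{kR}\pi_{s+kR}$ be the value of
the mover's later turns. Then $u_s=g_s-b_s+C_s$. Call the play \emph{stable at $s$} if
$b_s\le C_s$, or equivalently $u_s\ge g_s$.

Call $P_t(\alpha)$ \emph{regular} if $3\chi\le|\sin\alpha|<1$. \emph{Slow play} from a
regular $W_t$ keeps the sign of the angle and has
\[
  \ell_{s+1}=(1-\eta)\ell_s,\qquad b_s=\chi^2\ell_s\qquad(s\ge t).
\]
All its hyperplanes are regular, since $\cos\alpha$ decreases and stays positive.

\begin{lemma}
\label{lem:slow}
Slow play from a regular $W_t$ is feasible, and it remains so if $b_t$ is raised to
any larger value. For every such $b_t$, the values $C_s$ with $s\ge t-1$ are the same,
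and
\[
  C_{t-1}\ge4\chi^2\ell_t,\qquad C_s\ge4\chi^2\ell_s\quad(s\ge t).
\]
\end{lemma}

\begin{proof}
Consider step $s$, where $\cos\alpha'=\sqrt{1-\eta}\cos\alpha$. Regularity gives
$3\chi|\alpha-\alpha'|\le\cos\alpha-\cos\alpha'\le\eta$, so $|\alpha-\alpha'|\le\chi/9$. By
\eqref{eq:parameters} and \eqref{eq:angle}, $\tan(\varphi/2)<\chi$ and
\[
  1-\cos\varphi\ge\tfrac12\sin^2\varphi\ge\eta\ge1-\sqrt{1-\eta}.
\]
Thus $0\le\sqrt{1-\eta}-\cos\varphi\le1-\cos\varphi$, and
$b_{\min}\le\ell_s\tan^2(\varphi/2)<\chi^2\ell_s$. Feasibility follows from
\Cref{lem:handover}.

For $j\ge t+2$ we have $\pi_j=(1+\chi^2)(\ell_{j-1}-\ell_j)\ge\eta\ell_{j-1}$, whatever
$b_t$ is. Only these payments occur in $C_s$ for $s\ge t-1$. Put
$q=(1-\theta)(1-\eta)^R$, so that $q\ge1-2\theta$ by \eqref{eq:parameters}. For $s\ge t$,
both $C_{s-1}$ and $C_s$ are at least
\[
  \eta\ell_s\sum_{k\ge1}q^k\ge10\theta\chi^2\ell_s\,\frac{1-2\theta}{2\theta}
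  \ge4\chi^2\ell_s .\qedhere
\]
\end{proof}

\subsection{The Punishment}

An owner can always secure zero by repeating the incoming prediction. We show that
she can be held to exactly zero, whatever she has done.

\begin{lemma}
\label{lem:punish}
After any history $f_1,\dots,f_{t_0}$ there is a continuation with bounded errors
that is stable at every $s>t_0$ and has $u_{t_0+R}=0$.
\end{lemma}

\begin{proof}
Put $t=t_0+R$. The agents at steps $t_0+1,\dots,t-2$ play myopically. By
\Cref{lem:myopic}, $W_{t_0+2}$ is a hyperplane, and $R-3\ge29$ contracting steps
follow. So $W_{t-1}=P_{t-1}(\alpha)$ where, with $x=\frac{64}{65}\chi^2$,
\[
  \sin^2\alpha\ge1-(1-x)^{29}\ge\frac{29x}{1+29x}\ge16\chi^2 .
\]
If $\ell_{t-1}=0$, all later agents play myopically as well. Then no sacrifice is made
and all payments from step $t$ on are zero, which proves the lemma.

Otherwise $\cos\alpha>0$. We take $\alpha>0$; the other sign is handled in the same
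way. We claim that some $\alpha'\in[\alpha-\chi,\alpha]$ satisfies
\begin{equation}
\label{eq:reverse}
  \cos\alpha=\cos\alpha'\cos\varphi .
\end{equation}
At $\alpha'=\alpha$ the right side is smaller. At $\alpha'=\alpha-\chi$ we have
$\sin\alpha'\ge3\chi$, so $\cos\alpha'\ge(1+3\chi^2)\cos\alpha$, while
$\cos\varphi\ge1-2\chi^2$ by \eqref{eq:angle}. There the right side is larger, and the
claim follows by continuity.

Let $f_{t-1}$ be the projection of $Y$ onto $P_t(\alpha')$. It lies in $W_{t-1}$ by
\eqref{eq:reverse}. Its error is less than $a^2$, so it is not in $V_t$. Hence
$W_t=P_t(\alpha')$, which is regular, and $g_t=0$. The sacrifice for this move is
\[
  b_{t-1}=\ell_t-\ell_{t-1}=\ell_t\sin^2\varphi\le4\chi^2\ell_t .
\]
From step $t$ on we use slow play, with $b_t$ raised to $C_t$. By \Cref{lem:slow}, this
is feasible and stable at every $s\ge t-1$, and $u_t=g_t-b_t+C_t=0$. At the earlier
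steps, $b_s=0$ and $C_s=\beta^Ru_{s+R}\ge0$.
\end{proof}

\subsection{The Equilibrium}
\label{sec:equilibrium}

\pathLower*

\begin{proof}
The first agent plays myopically, so $f_1$ is a positive multiple of $(\rho,\zeta)$.
Its inner product with $e^{-\ii\alpha}m_2$ is proportional to
$\cos\alpha-\cos(\alpha-2\pi/M)$. Thus $W_2=P_2(\pi/M)$, which is regular. Slow play
starts at step $2$. By \Cref{lem:slow}, this play is stable at every step.

The strategies follow the play currently prescribed. If the mover at step $t_0$
departs from it, the continuation from \Cref{lem:punish} becomes the prescribed
play. This rule also applies during a punishment.

At any history, the mover gets $u_t\ge g_t$ by conforming. If she departs once and
then conforms, she gets at most $g_t$ now and zero in total afterwards. By backward
induction, no strategy that conforms after some fixed step is profitable. Now take
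any strategy and any step $T$. Conforming has nonnegative value at every history. So
the payoff of this strategy up to $T$ is at most the payoff from using it up to $T$
and conforming afterwards. Letting $T\to\infty$ shows that it is not profitable
either. Hence the profile is subgame perfect.

On the equilibrium path, $\ell_2=a^2\cos^2(\pi/M)\ge\frac45\rho^2$. For $t\le D$,
\eqref{eq:parameters} gives $E_t\ge\ell_{t+1}\ge(1-D\eta)\ell_2\ge\frac25\rho^2$, which
is the stated bound.
\end{proof}

It remains to justify the claim made in the introduction for $\theta>1/30$. Suppose
each owner sees the same features at all her turns. Then myopic play is the outcome
of a Nash equilibrium, in which everyone repeats the incoming prediction after a
deviation. Indeed, an owner who first deviates at step $t$ can never leave $W_t$. All
partial sums of her payments from $t$ on are then at most $g_t$, and so is their
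discounted sum, while conforming earns at least $g_t$. The instance of \citet{rates}
has period $M$, so its lower bound $\Omega(\min\{1,M^2/D\})$ holds in a Nash equilibrium
whenever $M$ divides $R$.

\section{Prediction Market Results}
\label{sec:market}

\subsection{Upper Bound}

In a market, the following lemma takes the place of coverage. It says that while the
label is uncertain, some trader can improve on the public forecast.

\begin{lemma}
\label{lem:separable}
If $Y$ is separable, there are $a_1,\dots,a_M\ge0$ such that every distribution $\nu$
on $\Omega$ satisfies
\[
  \Var_\nu(Y)\le\sum_ia_i\sqrt{\Var_\nu(\E_\nu[Y\mid x_i])}.
\]
If $Y=\sum_iv_i(x_i)$, one can take $a_i=\max|v_i|$.
\end{lemma}

\begin{proof}
In the additive case,
$\Var_\nu(Y)=\sum_i\operatorname{Cov}_\nu(v_i,\E_\nu[Y\mid x_i])$, and Cauchy--Schwarz
applies.

In general, fix $v\in\R$. By separability, no nonnegative measure on $\Omega$ gives
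$Y-v$ integral zero on every level set of every $x_i$ and gives $|Y-v|$ integral one.
By Farkas' lemma, there are functions $\lambda_i$ with
\[
  (Y-v)\sum_i\lambda_i(x_i)\ge|Y-v|\qquad\text{on }\Omega .
\]
This condition depends on $v$ only through the sign pattern of $Y-v$, and there are
finitely many patterns. So we can choose $|\lambda_i|\le\Lambda$ with $\Lambda$
independent of $v$. Put $L=\max Y-\min Y$ and $v=\E_\nu[Y]$. Then
\[
  \Var_\nu(Y)\le L\,\E_\nu|Y-v|
  \le L\sum_i\E_\nu\bigl[\lambda_i(x_i)(\E_\nu[Y\mid x_i]-v)\bigr],
\]
so $a_i=L\Lambda$ works.
\end{proof}

\marketUpper*

\begin{proof}
Put $K=\sum_ia_i$. Let $e_t=\E[\Var(Y\mid f_1,\dots,f_t)]$ be the error of an observer
who sees only the prices. It is non-increasing. Let $e_t^i$ be the same quantity with
$x_i$ added to the conditioning. Apply \Cref{lem:separable} to the posterior given
the first $t$ prices and take expectations. Jensen's inequality gives
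\[
  e_t\le\sum_ia_i\sqrt{e_t-e_t^i},
  \qquad\text{so}\qquad
  e_t^2\le K^2\max_i(e_t-e_t^i).
\]
Put $\hat g_s=e_{s-1}-\ell_s$. Since $\ell_s\le e_{s-1}\le E_{s-1}$, we have
$0\le\hat g_s\le g_s$. If $s$ is the turn of trader $i$ in $(t,t+M]$, then
$e_t^i\ge\ell_s\ge e_{t+M}-\hat g_s$. Hence
\[
  e_t^2\le K^2\Bigl(e_t-e_{t+M}+\sum_{s=t+1}^{t+M}\hat g_s\Bigr).
\]
By \Cref{lem:budget},
$\sum_{s>t}\hat g_s\le\hat g_{t+1}+\ell_{t+1}/\theta\le e_t/\theta$. Summing the last
display therefore gives
\[
  \sum_{s\ge t}e_s^2\le c\,e_t\quad(t\ge0),\qquad c=\frac{2K^2M}{\theta}.
\]
Apply \Cref{lem:tail} to the sequence $e_{t-1}$ at $t=\lceil D/2\rceil$. By
monotonicity, $(D-t+1)e_{D-1}^2\le c^2/t$, so $e_{D-1}\le2c/D$. The last claim of
\Cref{lem:budget} transfers this bound to the price:
\[
  E_D=\ell_D+b_D\le\ell_D+\ell_{D+1}\le2e_{D-1}\le\frac{4c}{D}.\qedhere
\]
\end{proof}

\subsection{Lower Bound}

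Fix $\beta\in[1/2,1)$ and $D$. Trader $1$ moves at odd steps and trader $2$ at even
steps, so $\theta=1-\beta^2$. Put
\[
  \varepsilon=\min\Bigl\{\frac1{100},\frac1{40\theta D}\Bigr\},\qquad q=20\theta\varepsilon .
\]
Choose an integer $N>16/(\theta\varepsilon)^2$, and then a sufficiently small
$\gamma>0$. In particular we require $\gamma(D+1)N<\varepsilon/4$.

\paragraph{The state.}
The following are drawn independently, apart from the stated correlation between
$s_1$ and $s_2$.
\begin{itemize}
\item Uniform signs $s_1,s_2$ with $\Pr(s_1=s_2)=2\varepsilon$.
\item For each $i$, a uniform sign $r_i$ and two \emph{keys} $k_i(1),k_i(-1)$ uniform
in $[N]$. Put $z_i=\gamma r_ik_i(s_i)$ and $y_i=s_i/4+z_i$.
\item For $t\le D$, a \emph{password} $c_t$ uniform in $Q_t=\{\gamma(tN+n):n\in[N]\}$.
The sets $Q_t$ are disjoint. For $t>D$ there is no password and $Q_t=\emptyset$.
\item A mark on each of the steps $2,\dots,D$ with probability $q$. Steps $D+1$ and
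$D+2$ are always marked. Let $\tau_i$ be the first marked turn of trader $i$.
\item A uniform $J\in\{0,1,2\}$, a uniform sign $\xi$, and a fair coin.
\end{itemize}
If $J=0$, both traders are \emph{ordinary} and $v_i=y_i$. Otherwise $v_{3-J}=y_{3-J}$
and $v_J=\xi-y_{3-J}$. In that case trader $J$ is an \emph{insider}, and the other
trader is an insider if the coin shows heads and is ordinary if not. The label is
$Y=v_1+v_2$, so $Y=\xi$ whenever there is an insider. Prices lie in $[-1,1]$, and
$f_0=0$.

Each trader knows her own kind. An insider $i$ also sees $\xi$ and $v_i$. An ordinary
trader $i$ sees $s_i$, $z_i$, $\tau_i$, the passwords of her own turns before $\tau_i$,
and all keys and passwords of her opponent. If she knows that the opponent is
ordinary too, her expectation of $Y$ is
\[
  \mu_i=\varepsilon s_i+z_i .
\]
The \emph{certificates} of trader $i$ are the four numbers
$\varepsilon s\pm\gamma k_i(s)$ with $s=\pm1$. These are the values of $\mu_i$ that an
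ordinary opponent considers possible. She herself knows only the two with $s=s_i$.
The insiders serve to make it rational to accept an unexpected price.

\paragraph{Strategies and beliefs.}
An ordinary trader $i$ posts $c_t$ if $t<\tau_i$ and $f_s=c_s$ for all $1\le s<t$. In all
other situations a trader posts her current expectation of $Y$, so an insider always
posts $Y$. There is one exception, off the equilibrium path. If trader $1$ is
ordinary, $t\ge3$ and $f_1=\dots=f_{t-1}\in\{\pm1\}$, she posts the maximizer of
\eqref{eq:exception} in \Cref{sec:omitted}.

Beliefs follow Bayes' rule when it applies. A trader who sees a move of probability
zero is \emph{surprised}, and she concludes that her opponent is an insider. If she
is ordinary, she also gives $\xi$ the distribution whose mean is the new price. These
beliefs are compatible with every signal.

\begin{restatable}{lemma}{lemPBE}
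\label{lem:pbe}
These strategies and beliefs form a perfect Bayesian equilibrium.
\end{restatable}

We prove the lemma in \Cref{sec:omitted}.

\marketLower*

\begin{proof}
Use the equilibrium of \Cref{lem:pbe}. With probability at least $(1-qD)/3\ge1/6$, we
have $J=0$ and no step up to $D$ is marked. On this event $f_t=c_t$ for $t\le D$, the
passwords are independent of $Y$, and the variance of $Y$ is at least
$\Var((s_1+s_2)/4)=\varepsilon/2$. Thus $E_t\ge\varepsilon/12$.

A myopic trader $1$ would post $\pm1$ as an insider and $\frac23\mu_1$ otherwise. This
price and the signal of trader $2$ determine $Y$, so myopic traders have $E_2=0$.
\end{proof}

\appendix
\crefalias{section}{appendix}

\section{Omitted Proofs}
\label{sec:omitted}

We first record how an ordinary trader responds to arbitrary prices. Call a history
\emph{quiet} if $f_s=c_s$ at each of its steps.

\begin{lemma}
\label{lem:response}
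Let trader $j$ be ordinary and follow his strategy, and let $i$ be his opponent. After
a quiet history he posts the password, except at step $\tau_j$, where he posts
$\mu_j$. If a quiet history is followed, at a step $t\ge2$, by a certificate
$\varepsilon s+z$ of trader $i$, he answers $y_j+s/4+z$. At every other turn he repeats
the last price.
\end{lemma}

\begin{proof}
Since $\tau_j\ge2$, a quiet history before $\tau_j$ contains a password of trader $i$.
It shows that she is ordinary and says nothing else about $Y$, so his expectation is
$\mu_j$. After a quiet history of positive length, each certificate has positive
probability and identifies $(s_i,z_i)$. This gives the second claim.

Consider any other turn. If he has ever been surprised, he believes that she is an
insider, and after each of her moves his expectation equals her price. If he has
not, the history has positive probability under the strategies. On such histories
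her last price is $Y$: either she is an insider, or a certificate has already been
answered.
\end{proof}

\lemPBE*

\begin{proof}
Payments are bounded, $\beta<1$, and beliefs follow Bayes' rule along every
continuation of positive probability. It therefore suffices to rule out deviations
at a single turn. Fix a turn $t$ of trader $i$ with opponent $j$. Let $p=f_{t-1}$, and let
$m$ be her expectation of $Y$. Posting $y$ earns $(p-m)^2-(y-m)^2$ at once. Define the
\emph{premium} of $y$ as her expected payoff from posting $y$ and then following her
strategy, discounted to step $t$, minus $(p-m)^2$.

\emph{Case 1: she is sure that he is an insider.}
He will post $Y$ at every turn, so her later payments are at most zero. Her strategy
posts $m$ and earns zero later, which is optimal.

In the remaining cases she has never been surprised, so she believes that he has
followed his strategy. If he is ordinary, she can tell whether the history is quiet,
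even if she has guessed passwords. A wrong password is repeated by
\Cref{lem:response}, so the history is quiet exactly when $f_s\in Q_s$ for all
$1\le s<t$.

\emph{Case 2: she is sure that he is ordinary, and the history is not quiet.}
By \Cref{lem:response}, he will only repeat prices. The premium of $y$ is
$-(y-m)^2+\beta^2(y-m)^2=-\theta(y-m)^2$, so $m$ is optimal.

\emph{Case 3: $t\ge2$ and the history is quiet.}
Then he is ordinary. We have $m=\mu_i$ if she is ordinary and $m=\xi$ otherwise. There
are four kinds of prices.

(a) Call $y$ a \emph{guess} if it lies in $Q_t$ and she does not know $c_t$, or if it
lies within $\varepsilon/4$ of $\varepsilon s$ and she does not know $k_i(s)$. A guess has
$|y-m|\ge\varepsilon/2$. It is the password or a certificate with probability at most
$1/N$, independently of $Y$, and then her later payments are worth at most $4/\theta$.
Otherwise he repeats it. Its premium is at most
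$-\theta\varepsilon^2/4+4/(\theta N)<0$.

(b) If she posts a certificate that she knows, then $y=\varepsilon s_i\pm z_i$. He
answers $Y+(y-m)$, from which she learns $Y$, and he repeats prices afterwards. The
premium is $-\theta(y-m)^2$.

(c) If she knows $c_t$, then she is ordinary and $t<\tau_i$. We show by backward
induction on $t$ that $c_t$ has premium at least $\theta\varepsilon^2$. Step $t+1$ is
marked with some probability $q'\ge q$. If it is marked, he posts $\mu_j$, and she then
posts $Y$ and earns $(Y-\mu_j)^2$. We have $Y-\mu_j=y_i+(\frac14-\varepsilon)s_j$, and
$s_j$ has variance $8\varepsilon(1-2\varepsilon)$ under her belief. Since
$\varepsilon\le1/100$, this payment has expectation at least $0.45\varepsilon$. If step
$t+1$ is not marked, he posts $c_{t+1}$. Her next move then has nonnegative premium,
by induction or by (b). So the premium of $c_t$ is at least
\[
  -(c_t-\mu_i)^2+\beta^2\bigl[(1-q')(c_{t+1}-\mu_i)^2+0.45\,q'\varepsilon\bigr],
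\]
where the term with $c_{t+1}$ is absent if $t=D$. As $\gamma\to0$, this tends uniformly
to
\[
  -\theta\varepsilon^2+\beta^2q'(0.45\varepsilon-\varepsilon^2)
  \ge-\theta\varepsilon^2+0.11\,q\varepsilon=1.2\,\theta\varepsilon^2 .
\]
The claim follows for small $\gamma$.

(d) Any other price is repeated, and its premium is $-\theta(y-m)^2$.

Hence the password is optimal when she knows it, and $m$ is optimal otherwise.

\emph{Case 4: $t=1$.}
An ordinary opponent repeats every first price other than $c_1$. If trader $1$ is an
insider, the computations in Cases 1 and 3 show that posting $Y$ is optimal against
either kind of opponent. Suppose she is ordinary. With probability $1/3$ he is an
insider. Then $Y$ has mean zero, and her payoff is at most $-y^2$, with equality for
$y=c_1$. With probability $2/3$ he is ordinary. Then her payoff is at most $\mu_1^2$ for
$y\ne c_1$, and at least $\mu_1^2+\theta\varepsilon^2$ for $y=c_1$ by the computation in
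(c). So $c_1$ is optimal once $\gamma$ is small enough that
$c_1^2\le2\theta\varepsilon^2$.

\emph{Case 5: $t\ge2$ and she is unsure of his kind.}
An insider posts the same value $\pm1$ at every turn, and an ordinary trader posts
$\pm1$ only by repeating it. So $i=1$ and $f_1=\dots=f_{t-1}=p\in\{\pm1\}$. If she is an
insider, posting $Y$ is again optimal against either kind. If she is ordinary, let
$w\in(0,1)$ be her probability that he is an insider, in which case $Y=p$. His
response to any $y\ne p$ reveals his kind, and her payoff is
\begin{equation}
\label{eq:exception}
  -w(y-p)^2+(1-w)\bigl[(p-\mu_1)^2-\theta(y-\mu_1)^2\bigr].
\end{equation}
This concave quadratic is positive at $y=p$, and its maximizer lies strictly between
$\mu_1$ and $p$. Repeating $p$ only postpones the same choice, so the maximizer is
optimal. This exceptional move does not affect her opponent's beliefs or incentives,
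because after $f_1=\pm1$ he is sure that she is an insider.
\end{proof}

\end{document}
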